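# Proof Repair and Definitional Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proof repair moves a library between datatypes by exchanging constructors and eliminators. The new eliminator often computes only propositionally, so proofs that relied on conversion must be rewritten. We ask when it can compute definitionally, and when several inductive structures can do so on the same type. We study finitary signatures in intensional type theory with η for functions and pairs.

On first-order datatypes with at least two values each, the structures that compute definitionally are exactly the case trees. On any closed type, a definitional Peano recursor forces the $n$th numeral to have a normal form of size at least $n$.

Our main result concerns *merging* finitely many structures on a type, that is, finding an equivalent type on which all their recursors compute definitionally. Without axioms, a merge exists if their joint subterm relation is provably well-founded. None exists if that relation has an infinite descending chain of closed terms. With function extensionality, an axiom that adds no reductions, a merge always exists. If we further assume definitional uniqueness of identity proofs, or an indexed higher inductive type, the dependent eliminators can be made to compute as well.

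## 1 Introduction

Type-theoretic proof repair adapts programs and proofs to a change of datatype [19]. Plante, Paul, Viola, Kavvos, and Ringer [18] identify its input, a *configuration*, with a pair of inductive algebras for one signature. Each algebra consists of constructors, an eliminator, and proofs of the eliminator's β laws. They show that configurations correspond to isomorphisms of initial algebras.

Initiality is invariant under equivalence, so it cannot detect whether a β law holds by conversion. A type checker can. We call an algebra *strict* when its β laws are definitional, and ask:

> Given several inductive algebras on a type, is there one representation of that type on which all of them are strict?

For example, can one type be definitionally both unary and binary? Can it be definitionally the natural numbers in two different orders? For recursors, the first answer is yes. The second is no without axioms and yes with function extensionality.

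### Contributions

All signatures below are finitary and have a base case.

- On first-order datatypes with at least two values each, we show that strict algebras are exactly case trees (Theorem 2.5). In particular, no configuration repairs unary numbers to binary numbers strictly.
- We prove a lower bound on normal forms for every closed carrier with strict recursors, including dependent and higher-order carriers (Theorem 3.3).
- We show that, without axioms, provable well-foundedness suffices for merging recursors and well-foundedness on closed terms is necessary (Theorem 4.2). Function extensionality removes the condition (Theorem 4.5).
- We extend merging to dependent eliminators in two stronger theories (Theorem 4.7).

### Motivation

Take the running example of [18]:

```
data Nat = zero  | succ Nat
data Pos = one   | pb0 Pos | pb1 Pos
data Bin = bzero | bpos Pos
```

If `pred` is defined by the recursor of `Nat`, then this proof checks:

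```
predSucc : (n : Nat) -> pred (succ n) = n
predSucc n = refl
```

After the usual repair to `Bin`, the successor is a recursive program that is stuck on a variable, and `refl` no longer checks. The tool must locate the hidden use of conversion and replace it by a proof.

One might try a better recursor on `Bin`, or a better compact representation. Sections 2 and 3 show that neither can preserve all the definitional laws. Section 4 gives up compactness and builds a type on which both the unary and the binary recursor compute.

### Type Theory, Notation, and Conventions

Let $\mathsf T$ be intensional Martin-Löf type theory with predicative universes, identity types, and mutual inductive families with their eliminators [8]. Functions and dependent pairs have η, and inductive types do not. Let $\mathsf T^{\mathsf{fe}}$ add function extensionality as a postulate. We treat postulates as free variables, and call a term of $\mathsf T^{\mathsf{fe}}$ *closed* if it has no other free variables.

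We write $\equiv$ for definitional equality, $=$ for the identity type, and $\bullet$ for path composition. Universe levels are left implicit. A function applied to a tuple $\vec x$ of its arguments acts componentwise.

An *elimination* is an application, a projection, or a use of an eliminator. Its *principal argument* is the function, pair, or scrutinee. A term is *stuck on* a variable $x$ if it is $x$, or if it is an elimination whose principal argument is stuck on $x$.

Reduction contracts an elimination whose principal argument is a matching introduction form. It performs no η steps and no equality tests. Consequently, a term stuck on $x$ stays stuck on $x$ under reduction. Introduction forms carry no type annotations, and $|t|$ counts the nodes in the syntax tree of $t$.

Our negative results take the following standard metatheorems as given; see [1, 2] for normalization proofs for theories of this kind.

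- **(M1)** Reduction is confluent. A well-typed term $t$ has a normal form $\mathsf{nf}(t)$, and its reducts are well-typed and definitionally equal to it.
- **(M2)** Definitionally equal terms have the same η-long normal form, which is an η-expansion of each of their normal forms. Hence $|\mathsf{nf}(u)|$ is bounded as $u$ ranges over the terms with $u\equiv t$.
- **(M3)** A normal term of inductive type is a constructor application or is stuck on a variable. In particular, a closed proof of $a=b$ in $\mathsf T$ gives $a\equiv b$.

Section 2 also uses the set-theoretic model, which validates function extensionality. The proofs have not been mechanized.

## 2 Proof Repair via Strict Algebras

We use the finitary case of the definitions in [18].

**Definition 2.1 (Inductive Algebra).** A *signature* is a finite set of labels $o$. Each label has a finite list of closed non-recursive argument types and a number $k_o$ of recursive arguments. We require a *base label*, for which $k_o=0$ and the argument types have closed inhabitants.

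An *inductive algebra* on $C$ consists of constructors $\alpha_o(a,\vec x):C$, where $a$ lists the non-recursive arguments and $\vec x:C^{k_o}$, together with an eliminator $\mathsf{ind}$. For each motive $Q:C\to\mathsf{Type}$ and cases $m$, the eliminator gives a section of $Q$ and paths

$$\mathsf{ind}\,Q\,m\,(\alpha_o(a,\vec x)) \;=\; m_o\;a\;\vec x\;(\mathsf{ind}\,Q\,m\,\vec x).$$

A *Peano algebra* is an inductive algebra for the signature of `Nat`.

**Definition 2.2 (Strictness).** An inductive algebra has *strict induction* if its constructors admit an eliminator for which these laws hold definitionally, with $Q,m,a,\vec x$ variables. It has *strict recursion* if they admit such an operator $\mathsf{rec}$ for constant motives. The cases of $\mathsf{rec}$ still receive the arguments $\vec x$.

Strict induction is the condition under which repair from a native inductive type is a bare substitution. If it holds, the replacement satisfies every rule of the native type. Conversely, a substitution that preserves typing must preserve the proofs of the β laws by `refl`.

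For a signature, let $W$ be its native inductive type. Let $FC$ be the non-recursive type with constructors $o(a,\vec x)$ for $\vec x:C^{k_o}$.

**Lemma 2.3 (Inversion and Transfer).** *The following hold in $\mathsf T$ for an inductive algebra $\alpha$ on $C$.*

1. *The map $\alpha:FC\to C$ is an equivalence. Under strict recursion, its inverse can be chosen so that $\mathsf{out}(\alpha_o(a,\vec x))\equiv o(a,\vec x)$.*
2. *Let $\hat\alpha$ be constructors on $E$, and let $\pi:E\to C$ be an equivalence with paths $h:\pi(\hat\alpha_o(a,\vec e))=\alpha_o(a,\pi\vec e)$. Then $\hat\alpha$ extends to an inductive algebra.*

*Proof.* (1) Define $\mathsf{out}$ by recursion. One round trip is the β law, and the other follows by induction.

(2) Given $Q$ and $m$ over $E$, put $Q'c:=(e:E)\times(\pi e=c)\times Q\,e$. By path induction, define cases that send the triples $(e_i,\mathsf{refl},q_i)$ to $(\hat\alpha_o(a,\vec e),h,m_o\,a\,\vec e\,\vec q)$. Let $s'$ be the resulting section of $Q'$.

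The fibres of $\pi$ are contractible, so each map $q\mapsto(e,p,q)$ is an equivalence. Hence there is $s\,e:Q\,e$ with $s'(\pi e)=(e,\mathsf{refl},s\,e)$. By path induction, $s'c=(e,p,s\,e)$ for every $p:\pi e=c$. For $e:=\hat\alpha_o(a,\vec e)$, the β law of $s'$ then gives

$$(e,h,s\,e)=s'(\alpha_o(a,\pi\vec e))=(e,h,m_o\,a\,\vec e\,(s\,\vec e)).$$

Cancelling the equivalence gives the β law for $s$. ∎

**Definition 2.4 (Datatypes and Case Trees).** Fix a finite family of possibly mutual inductive types, without parameters or indices, whose constructor arguments all belong to the family. We call its members *datatypes*, and their closed constructor terms *values*. We assume that each datatype has at least two values.

A *pattern* is built from constructors and pairwise distinct variables. *Splitting* a pattern at a variable produces one pattern for each constructor of that variable's type. A *case tree* for $D$ is obtained from a single variable of type $D$ by finitely many splits.

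**Theorem 2.5 (Strict Algebras on Datatypes are Case Trees).** *Work in $\mathsf T$ or $\mathsf T^{\mathsf{fe}}$. Let $\alpha$ be closed constructors on a datatype $D$, for a signature whose non-recursive argument types are datatypes. The following are equivalent.*

1. *$\alpha$ extends to an inductive algebra with strict induction.*
2. *$\alpha$ extends to an inductive algebra with strict recursion.*
3. *The terms $\mathsf{nf}(\alpha_o(a,\vec x))$ are the leaves of a case tree, one per label, and the variables of each leaf are exactly $a,\vec x$.*

*Proof.* (1)⇒(2) is immediate.

(2)⇒(3). We first show that each constructor is a pattern. Write $\vec z$ for the variables $a,\vec x$. By (M3),

$$\mathsf{nf}(\alpha_o(\vec z))=p_o[\vec N/\vec y]$$

for a pattern $p_o$ in fresh variables $\vec y$ and stuck normal terms $\vec N$. Substituting stuck normal terms into a normal term creates no redex. So Lemma 2.3(1), (M1), and (M2) give

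$$\mathsf{nf}(\mathsf{out}\,p_o)[\vec N/\vec y]=o(\vec z).$$

No $z_i$ occurs in $\mathsf{out}\,p_o$. Therefore $\mathsf{nf}(\mathsf{out}\,p_o)=o(y_{j_1},\dots,y_{j_n})$, where $N_{j_i}$ is $z_i$.

In the set model $\mathsf{out}$ is injective, and each $y_j$ ranges over at least two values. So every $y_j$ occurs in this list. After renaming, $p_o$ is thus $\mathsf{nf}(\alpha_o(\vec z))$ and has exactly the variables $\vec z$. Since $\alpha$ is bijective in the model, every value matches exactly one $p_o$.

We next build the tree. Call a pattern $q$ *good* if every $p_o$ that shares a value with $q$ is an instance of $q$. A single variable is good. Suppose $q$ is good and is not a renaming of any $p_o$. Let $S$ be the nonempty set of labels whose patterns are instances of $q$.

We claim that some variable of $q$ is replaced by a constructor application in every $p_o$ with $o\in S$. If $S$ has one element, this is clear. Otherwise, instances of $\mathsf{out}\,q$ reduce to different constructors, so $\mathsf{nf}(\mathsf{out}\,q)$ is stuck on some variable $y$. It stays stuck under any substitution that sends $y$ to a variable. But each $\mathsf{out}\,p_o$ reduces to a constructor application. So $y$ belongs to $q$ and has the claimed property.

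Splitting $q$ at this variable gives good patterns. The process terminates, because each split adds a constructor and a good pattern has no more constructors than some $p_o$. The final leaves partition the values, so every $p_o$ occurs exactly once.

(3)⇒(1). We use the construction of Goguen, McBride, and McKinna [9]. Given $Q$ and $m$, define by recursion on all the datatypes

$$\mathsf{Below}(c(\vec y)):=\textstyle\prod_i\mathsf{All}\,y_i.$$

Here $\mathsf{All}\,y$ is $Q\,y\times\mathsf{Below}\,y$ when $y:D$, and is $\mathsf{Below}\,y$ otherwise.

Each recursive variable $x_i$ is a proper subterm of its leaf, since a tree with no splits has only the base label. So a composite of projections gives $\mathsf{pr}_i:\mathsf{Below}\,p_o\to Q\,x_i$. Dependent case analysis along the tree defines $\mathsf{step}:(y:D)\to\mathsf{Below}\,y\to Q\,y$ with

$$\mathsf{step}\;p_o\;b\equiv m_o\;a\;\vec x\;(\mathsf{pr}_i\,b)_i.$$

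Define $\mathsf{below}\,y:\mathsf{Below}\,y$ by recursion, filling each component $Q\,y_i$ with $\mathsf{step}\,y_i\,(\mathsf{below}\,y_i)$. Put $\mathsf{ind}\,y:=\mathsf{step}\,y\,(\mathsf{below}\,y)$. Then $\mathsf{pr}_i(\mathsf{below}\,p_o)\equiv\mathsf{ind}\,x_i$, so the β laws are definitional. ∎

**Example 2.6 (Unary, Binary, and Ternary).** A strict successor on a datatype adds a fixed positive number of constructors. Such a datatype therefore has at most one value of each size. So neither `Bin` nor `Pos` has a Peano algebra with strict recursion, whatever equivalence with `Nat` is chosen.

Likewise, no datatype has strict recursion for the signatures of both `Nat` and `Pos`. The second would give distinct values `pb0 (pb1 one)` and `pb1 (pb0 one)` of the same size.

Different signatures can nevertheless be strict on one datatype. The patterns

```
one,   pb1 one,   pb0 x,   pb1 (pb0 x),   pb1 (pb1 x)
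```

are the leaves of a case tree. They provide two constants and three unary constructors, which is the signature of positive ternary numerals. Ternary numerals thus repair strictly into `Pos`, along an equivalence that does not preserve numerical value.

## 3 Strictness on Arbitrary Carriers

A general carrier can hide data under binders and inside types, so its constructors need not be patterns. We show that each strict constructor still leaves a trace in the normal form. This section applies to both $\mathsf T$ and $\mathsf T^{\mathsf{fe}}$.

### 3.1 Warming Up to Skeletons

Fix a variable $x$, distinct from all bound variables. Write $t\sqsubseteq u$ if $u$ results from $t$ by replacing some subterms stuck on $x$ with arbitrary raw terms. The replacements may mention variables bound in $t$. The next lemma adapts the genericity lemma of the λ-calculus [3].

**Lemma 3.1 (Genericity).** *If $t\sqsubseteq u$ and $t$ reduces to $\mathsf{true}$, then so does $u$.*

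*Proof.* The relation is compatible with term formers. It is also preserved by substituting related terms for a variable other than $x$, because this keeps a term stuck on $x$.

Consider a step $t\to t'$. If it occurs inside a replaced subterm, that subterm stays stuck, and $t'\sqsubseteq u$. Otherwise the root of the redex is retained in $u$. So is the root of its principal argument, which is an introduction form. The same rule therefore gives $u\to u'$ with $t'\sqsubseteq u'$.

Finally, $\mathsf{true}\sqsubseteq v$ holds only when $v$ is $\mathsf{true}$. ∎

The *skeleton* $\mathsf{sk}(t)$ of a normal term replaces its maximal subterms stuck on $x$ by holes. One skeleton is a *prefix* of another if the second is obtained by filling some holes of the first, possibly with terms that have further holes.

**Lemma 3.2 (Persistence).** *If $t$ is normal and $t[s/x]$ has a normal form, then $\mathsf{sk}(t)$ is a prefix of $\mathsf{sk}(\mathsf{nf}(t[s/x]))$.*

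*Proof.* The skeleton contains no $x$, and by maximality no hole is a principal argument. So, however the holes are filled, no node of the skeleton is the root of a redex or of a term stuck on $x$. All reductions of $t[s/x]$ therefore take place within the holes, and every node of the old skeleton belongs to the new one. ∎

### 3.2 Connecting Skeletons and Recursors

Suppose a closed type $E$ carries one or more closed inductive algebras. A *link* is a closed function

$$\lambda y.\,\alpha_o(a,d_1,\dots,y,\dots,d_{k_o})$$

formed from a constructor of any of them, with $y$ in a recursive position.

**Theorem 3.3 (Strict Recursion Prevents Compression).** *If all these algebras have strict recursion, then for all links $K_1,\dots,K_n$ and every closed $d:E$,*

$$|\mathsf{nf}(K_1(\cdots(K_n\,d)))|\ge n.$$

*Proof.* Let $u_i:=\mathsf{nf}(K_1(\cdots(K_i\,x)))$ for $0\le i\le n$. By Lemma 3.2, the skeletons of $u_0,\dots,u_n$ form a chain of prefixes of the normal form in the statement. It suffices to show that consecutive skeletons differ, since each step then adds a node.

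Strict recursion gives closed functions $\rho_i:E\to E$ with $\rho_i(K_i\,x)\equiv x$. It also gives $\mathsf{is}_i:E\to\mathsf{Bool}$, which computes to $\mathsf{true}$ on the label of $K_i$ and to $\mathsf{false}$ on the other labels of that signature. Put $\tau:=\mathsf{is}_i\circ\rho_{i-1}\circ\cdots\circ\rho_1$. Then

$$\tau\,u_i\equiv\mathsf{true},\qquad \tau\,u_{i-1}\equiv\mathsf{is}_i\,x.$$

Suppose $\mathsf{sk}(u_i)=\mathsf{sk}(u_{i-1})$. Then $\tau u_i\sqsubseteq\tau u_{i-1}$. By (M2), the first term reduces to $\mathsf{true}$. By Lemma 3.1, so does the second. Hence $\mathsf{is}_i\,x\equiv\mathsf{true}$ by (M1). Substituting a closed base constructor for $x$ gives $\mathsf{false}\equiv\mathsf{true}$, a contradiction. ∎

In particular, any Peano algebra $(z,s)$ with strict recursion on a closed type has $|\mathsf{nf}(s^nz)|\ge n$. Changing to numerals with sublinear normal forms must therefore lose a definitional β law.

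## 4 Merging Algebras: One Carrier, Several Recursors

We now allow the carrier to change. By Lemma 2.3(2), algebras on equivalent types can first be moved to a common type. So fix closed inductive algebras $\alpha^1,\dots,\alpha^r$ on a closed type $C$, with $r\geq1$ and disjoint sets of labels.

**Definition 4.1 (Merge).** A *merge* consists of the following closed data:

- a type $E$;
- inductive algebras $\hat\alpha^1,\dots,\hat\alpha^r$ on $E$ for the same signatures, each with strict recursion;
- an equivalence $\pi:E\to C$ that commutes with all constructors up to paths.

The merge is *full* if every $\hat\alpha^j$ has strict induction.

Write $c'\prec c$ for the type of evidence that $c=\alpha_o(a,\vec c)$ and $c'=c_i$, for some label $o$ of any of the signatures and some $a,\vec c,i$.

### 4.1 Merges without Axioms

**Theorem 4.2 (Merges and Well-foundedness).** *Work in $\mathsf T$.*

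1. *If there is a closed proof that every element of $C$ is accessible for $\prec$, then a merge exists.*
2. *If a merge exists, there is no infinite sequence of closed terms $c_0,c_1,\dots$ with closed proofs of $c_{n+1}\prec c_n$.*

*Proof.* (1) We store all decompositions of an element. Define mutual inductive families $V,V_1,\dots,V_r$ over $C$ by

$$\begin{aligned}
\mathsf{all}&:V_1\,c\to\cdots\to V_r\,c\to V\,c,\\
\mathsf{view}_o&:(a)(\vec c)\to V\,c_1\to\cdots\to V\,c_{k_o}\to V_j(\alpha_o(a,\vec c)),
\end{aligned}$$

where $o$ is a label of signature $j$. Case analysis and path induction give

$$V\,c\simeq\textstyle\prod_jV_j\,c,\qquad V_j\,c\simeq(t:F_jC)\times(\alpha^j\,t=c)\times\prod_iV\,t_i,$$

where the $t_i$ are the recursive arguments of $t$. Both products are finite tuples, so function extensionality is not needed.

By Lemma 2.3(1), the fibre of $\alpha^j$ over $c$ is contractible. The recursive arguments of its centre are $\prec c$. Well-founded induction therefore shows that every $V_j\,c$ and every $V\,c$ is contractible.

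Put $E:=(c:C)\times V\,c$. Then $\pi:=\mathsf{fst}$ is an equivalence. For a label $o$ of signature $j$, let $c:=\alpha_o(a,\mathsf{fst}\,\vec e)$ and define

$$\hat\alpha_o(a,\vec e):=(c,\ \mathsf{all}\,v_1\cdots v_r).$$

Here $v_j:=\mathsf{view}_o\,a\,(\mathsf{fst}\,\vec e)\,(\mathsf{snd}\,\vec e)$, and $v_l$ is the centre of $V_l\,c$ for $l\ne j$. These constructors form inductive algebras by Lemma 2.3(2).

Given cases $m$ for signature $j$ with values in $Y$, apply the mutual eliminator with motive $Y$ on $V$ and $V_j$, and the unit type on the other families:

$$g(\mathsf{all}\,\vec v):=g_j\,v_j,\qquad g_j(\mathsf{view}_o\,a\,\vec c\,\vec v):=m_o\;a\;((c_i,v_i))_i\;(g\,\vec v).$$

By η for pairs, $\mathsf{rec}\,e:=g(\mathsf{snd}\,e)$ satisfies its laws definitionally.

(2) Let $\iota$ be inverse to $\pi$, so that it also commutes with constructors up to paths. By (M3), a closed proof of $c_{n+1}\prec c_n$ supplies a label, a position, and closed arguments. These give a link $K_{n+1}$ on $E$ and a closed proof of $\iota c_n=K_{n+1}(\iota c_{n+1})$.

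By (M3) again, these equations are definitional. Hence, for every $n$,

$$\iota c_0\equiv K_1(\cdots(K_n(\iota c_n))).$$

By Theorem 3.3, the normal forms of the right-hand sides have unbounded size. This contradicts (M2). ∎

**Example 4.3 (Unary and Binary at Once).** Equip `Pos` with its native algebra and its usual Peano algebra. Both predecessor and halving decrease the numerical value, so the two algebras have a merge in $\mathsf T$. By Example 2.6, its carrier cannot be a datatype. The cons and snoc algebras on lists also merge, because both decrease length.

**Corollary 4.4 (Uniqueness of Strict Numerals).** *In $\mathsf T$, let $(z,s)$ and $(z',s')$ be closed Peano algebras with strict recursion on the same closed type. Then $s^nz\equiv s'^{\,n}z'$ for every $n$.*

*Proof.* By the induction principle and (M3), every closed element is definitionally $s^nz$ for some $n$. The recursor into `Nat` shows that $n$ is unique. The same holds for $(z',s')$.

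If the two enumerations differ, they put some two elements in opposite orders, which gives a cycle for $\prec$. But the type is itself a merge of the two algebras, contradicting Theorem 4.2(2). ∎

### 4.2 Merges via Function Extensionality

When $\prec$ has a cycle, the tree of all decompositions is infinite. We represent it as a function on words. Recursion can no longer follow this tree, so each node also stores a native inductive value for each signature, and the recursors run on those values.

**Theorem 4.5 (All Algebras Merge).** *In $\mathsf T^{\mathsf{fe}}$, every finite family of inductive algebras on $C$, for signatures as in Definition 2.1, has a merge.*

*Proof.*

*Part 1: Nodes.* Let $\mathsf{fold}_j:C\to W_j$ be the fold of $\alpha^j$ into its native inductive type. Put

$$X:=(c:C)\times\textstyle\prod_j\big((w_j:W_j)\times(\mathsf{fold}_j\,c=w_j)\big).$$

The extra components are contractible, so $\mathsf{fst}:X\to C$ is an equivalence.

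For a label $o$ of signature $j$, define $\alpha^X_o(a,\vec x)$ with first component $c:=\alpha_o(a,\mathsf{fst}\,\vec x)$. Its $j$th extra component is $o(a,w_j\vec x)$, with the path obtained from the β law and the paths stored in $\vec x$. For $l\ne j$, its $l$th extra component is $(\mathsf{fold}_l\,c,\mathsf{refl})$. Thus

$$w_j(\alpha^X_o(a,\vec x))\equiv o(a,w_j\vec x).\tag{1}$$

Let $\mathsf{Dir}$ be the enumeration type of pairs $(o,i)$ with $1\le i\le k_o$, over all the signatures. Using $\mathsf{out}$ and the inverse of $\mathsf{fst}$, define $f_{(o,i)}:X\to X$ to return the $i$th recursive argument on label $o$ and its input otherwise. Then

$$f_{(o,i)}(\alpha^X_o(a,\vec x))=x_i.\tag{2}$$

*Part 2: Tables.* Write $u\triangleright d$ for appending one letter to a word, defined by $[\,]\triangleright d:=[d]$ and $(d'::u)\triangleright d:=d'::(u\triangleright d)$. Put

$$E:=(t:\mathsf{List}\,\mathsf{Dir}\to X)\times\big((u)(d)\to f_d(t\,u)=t(u\triangleright d)\big).$$

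We show that $\mathsf{root}(t,p):=t\,[\,]$ is an equivalence. It has a section $\sigma x:=(t_x,p_x)$, defined by

$$t_x[\,]:=x,\quad t_x(d::u):=t_{f_dx}\,u,\quad p_x[\,]\,d:=\mathsf{refl},\quad p_x(d::u):=p_{f_dx}\,u.$$

It remains to show that elements $(t,p)$ and $(t',p')$ with equal roots are equal. Applying Lemma 2.3(2) to list reversal shows that $([\,],\triangleright)$ is an inductive algebra. Its eliminator extends the path between the roots to a homotopy $h:(u)\to t\,u=t'u$ satisfying

$$h(u\triangleright d)=(p\,u\,d)^{-1}\bullet\mathsf{ap}\,f_d\,(h\,u)\bullet p'\,u\,d.$$

Function extensionality permits induction on homotopies, so we may assume that $t'$ is $t$ and that $h$ is constantly $\mathsf{refl}$. The displayed paths then give $p\,u\,d=p'\,u\,d$, and hence $p=p'$.

*Part 3: Subtables.* Define

$$\mathsf{sub}_d(t,p):=(\lambda u.\,t(d::u),\ \lambda u.\,p(d::u)).$$

This is well-typed by the defining equation of $\triangleright$.

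Given $x:X$, $y:\mathsf{Dir}\to E$, and $q:(d)\to f_d\,x=\mathsf{root}(y\,d)$, define $\mathsf{node}\,x\,y\,q:=(t,p)$ by case analysis on words:

$$t[\,]:=x,\quad t(d::u):=\mathsf{fst}(y\,d)\,u,\quad p[\,]:=q,\quad p(d::u):=\mathsf{snd}(y\,d)\,u.$$

No transport occurs in these definitions. By η for functions and pairs,

$$\mathsf{root}(\mathsf{node}\,x\,y\,q)\equiv x,\qquad\mathsf{sub}_d(\mathsf{node}\,x\,y\,q)\equiv y\,d.\tag{3}$$

*Part 4: The algebras.* Put $\hat\alpha_o(a,\vec e):=\mathsf{node}\,x\,y\,q$ with $x:=\alpha^X_o(a,\mathsf{root}\,\vec e)$, where $y$ and $q$ are defined by cases on $\mathsf{Dir}$:

- At $(o,i)$, take $e_i$ and the path (2).
- At every other $d$, take $\sigma(f_d\,x)$ and $\mathsf{refl}$.

The equivalence $\pi:=\mathsf{fst}\circ\mathsf{root}$ commutes with these constructors. They therefore form inductive algebras, by Lemma 2.3(2).

Given cases $m$ for signature $j$ with values in $Y$, define $G:W_j\to E\to Y$ by native recursion:

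$$G\,(o(a,\vec v))\,e:=m_o\;a\;(\mathsf{sub}_{(o,i)}e)_i\;\big(G\,v_i\,(\mathsf{sub}_{(o,i)}e)\big)_i.$$

Put $\mathsf{rec}\,e:=G\,(w_j(\mathsf{root}\,e))\,e$. By (1) and (3),

$$\begin{aligned}
\mathsf{rec}(\hat\alpha_o(a,\vec e))
&\equiv G\,\big(o(a,w_j(\mathsf{root}\,\vec e))\big)\,(\hat\alpha_o(a,\vec e))\\
&\equiv m_o\;a\;\vec e\;(\mathsf{rec}\,\vec e).
\end{aligned}$$

So every $\hat\alpha^j$ has strict recursion. ∎

Function extensionality was used only to prove that $\mathsf{root}$ is an equivalence. If the original algebras do not mention the axiom, neither do the new constructors and recursors.

**Example 4.6 (The Axiom Cannot Be Dropped).** Give `Nat` its native algebra and the conjugate of that algebra under the transposition of $0$ and $1$. The second counts $1,0,2,3,\dots$, so $0\prec1\prec0$. These algebras have a merge in $\mathsf T^{\mathsf{fe}}$ by Theorem 4.5, and none in $\mathsf T$ by Theorem 4.2(2).

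### 4.3 From Recursion to Induction

The merges above have dependent eliminators whose laws are propositional. Either of two familiar extensions lets us make those laws definitional too.

**Theorem 4.7 (Full Merges).** *Every finite family as in Theorem 4.5 has a full merge in $\mathsf T^{\mathsf{fe}}$ extended with either of the following:*

1. *the rule that any two proofs of the same identity are definitionally equal;*
2. *inductive families with an extra path constructor making each fibre a proposition, whose eliminator into propositions computes definitionally on point constructors.*

*Proof.* (1) By Theorem 4.5, it suffices to derive strict induction from strict recursion, for an inductive algebra $\alpha$ on a type $E$.

Lemma 2.3(1) gives paths $\varepsilon_e:\alpha(\mathsf{out}\,e)=e$. For a family $R$ and $b:(t:FE)\to R(\alpha\,t)$, transporting $b(\mathsf{out}\,e)$ along $\varepsilon_e$ gives an element of $R\,e$. When $e$ is $\alpha_o(a,\vec x)$, the endpoints of $\varepsilon_e$ are definitionally equal, so $\varepsilon_e\equiv\mathsf{refl}$. We thus have dependent case analysis that computes definitionally.

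Let $w:E\to W$ be the fold given by strict recursion. For $Q$ and $m$, define

$$G:(v:W)(e:E)\to w\,e=v\to Q\,e$$

by native induction on $v$, followed by this case analysis on $e$. If the labels differ, the path is absurd. Otherwise $v$ is $o(a',\vec v)$ and $e$ is $\alpha_o(a,\vec x)$. Injectivity of $o$ gives $p_i:w\,x_i=v_i$, and we return $m_o\,a\,\vec x\,(G\,v_i\,x_i\,p_i)_i$.

Put $\mathsf{ind}\,e:=G\,(w\,e)\,e\,\mathsf{refl}$. On a constructor, each $v_i$ is $w\,x_i$, so each $p_i\equiv\mathsf{refl}$. The β laws are therefore definitional.

(2) Let $V$ be such a family over $C$, with one point constructor

$$\mathsf{view}_o:(a)(\vec c)\to V\,c_1\to\cdots\to V\,c_{k_o}\to V(\alpha_o(a,\vec c))$$

for each label of each signature. Induction for $\alpha^1$ shows that every $V\,c$ is inhabited, and hence contractible. Put $E:=(c:C)\times V\,c$ and $\pi:=\mathsf{fst}$, and let $\hat\alpha_o$ pair $\alpha_o$ with $\mathsf{view}_o$.

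Given $Q$ and cases $m$ for signature $j$, Lemma 2.3(2) supplies a section $s$ with propositional β laws. Following an idea of Kraus et al. [11], we eliminate $v:V\,c$ into the contractible type

$$(q:Q(c,v))\times(q=s(c,v)).$$

For a label of signature $j$, apply $m_o$ to $a$, the pairs $(c_i,v_i)$, and the first components of the inductive hypotheses. Their second components and the β law of $s$ supply the required path. For any other label, return the value of $s$ with $\mathsf{refl}$. By η for pairs, the first projection of the result is a strict eliminator. ∎

### 4.4 Discussion: Repair without Rewriting

Lean [16] provides the principles used in Theorem 4.7(1). The families in Theorem 4.7(2) are indexed higher inductive types of the kind studied in [6]. In either extended theory, take two equivalent native inductive types with signatures as in Definition 2.1. A full merge is then a common target to which the libraries of both types can be repaired by substitution alone. This concerns conversion only, and the carriers we construct are not efficient representations.

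Two questions remain open. We do not know whether the unary and binary algebras have a *full* merge in $\mathsf T$ or $\mathsf T^{\mathsf{fe}}$. Also, Theorem 4.2 does not settle the case where $\prec$ is well-founded on closed terms but not provably well-founded. Our negative results concern $\mathsf T$ and $\mathsf T^{\mathsf{fe}}$, and we do not claim them for the extended theories.

## 5 Related Work

**Proof Repair and Transfer.** Inductive algebras and configurations, in the form used here, are due to Plante et al. [18], whose β laws are propositional. Magaud and Bertot [13] and Magaud [12] translate proofs between representations, including unary and binary numbers and cons and snoc lists. Tabareau et al. [21] call the loss of conversion the *computation problem*, and illustrate it with a Peano eliminator on binary numbers. Theocharis and Brady [22] obtain definitional laws for custom representations by extending the language and translating it into extensional type theory.

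The closest earlier statement is in Ringer et al. [19, §4.1]. They remark informally that the laws can stay definitional when two types have the same inductive structure, and become propositional otherwise. Theorem 2.5 gives an exact criterion for datatypes. It confirms their assessment of unary and binary numbers for every possible configuration, while Example 2.6 shows that the two signatures need not agree.

**Pattern Matching and Views.** Case trees go back to Coquand's coverings [7]. The implication (3)⇒(1) of Theorem 2.5 is an instance of the work of Goguen et al. [9], and our contribution there is the converse. The family in Theorem 4.2(1) combines views [14, 23] with well-founded recursion and inductive domain predicates [5, 17]. Hugunin [10] refines W-type encodings so that their induction principles compute, treating one structure per carrier. We know of no earlier general result on making several structures strict on one carrier.

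**Normal Forms and Strictification.** Skeletons adapt the approximate normal forms and genericity arguments of the λ-calculus [3]. The choice of a splitting variable in Theorem 2.5 is a sequentiality argument in the style of Berry [4]. Mogensen [15] studies compact numeral systems in the pure λ-calculus. Theorem 3.3 limits such representations in type theory when the Peano recursor must compute on open terms. Representing infinite trees as functions on words is standard in coalgebra [20]. The use of a singleton type to recover definitional computation from a truncation is due to Kraus et al. [11].

## 6 Conclusion

For finitary signatures, strictness is a strong constraint on a fixed carrier. On the datatypes of Section 2 it allows only case trees, and on any closed type a strict Peano recursor rules out sublinear numerals.

Once the carrier may change, several recursors can be strict together. Without axioms, provable well-foundedness of their joint subterm relation suffices, and an infinite descending chain of closed terms is an obstruction. With function extensionality, every finite family merges. Adding definitional uniqueness of identity proofs or the higher inductive families of Theorem 4.7 extends this to dependent eliminators.
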